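# Near-Optimal Mixed Integer Approximations for Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Stackelberg security game with $n$ targets, $m$ resources, linear side constraints and $p$ logit quantal response adversaries. Chicoisne and Ordóñez approximate the defender's problem within $O(1/K)$ using $(n+p)\log_2K$ binary variables, with a constant that can be exponential in the adversaries' rationality. Scale the losses to $[0,1]$, let $\Gamma\ge1$ bound the product of rationality and payoff range of every adversary, and put $g=\Gamma m/n$.

We prove three results, all with absolute constants. 1) An explicit convex formulation of polynomial size with $n\log_2K+3n$ binaries has error at most $5g/(8K^2)$. 2) A linear formulation with $(n+1)\log_2K+O(n)$ binaries, of size exponential in $n$, has error at most $1/K$ for every $p$ and every $\Gamma$. 3) For $g\ge1$, a convex formulation of the underlying fractional program that is built independently of the side constraints needs, in the worst case, $n\log_2\min\{\sqrt{g/\varepsilon},1/\varepsilon\}-O(n)$ binaries to reach error $\varepsilon$. The upper and lower bounds agree up to $O(n)$ when $1\le g\le1/\varepsilon$, and up to a factor $1+o(1)$ as $\varepsilon\to0$ for all $g\ge1$. The main step in 2) shows that $M\ge n$ rational attackers have only $(O(M/n))^n$ strict best response profiles.

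**Keywords** Stackelberg Security Games, Quantal Response, Fractional Programming, Mixed Integer Convex Programming, Entropy Method

## 1 Introduction

This work asks how many binary variables are needed to approximate the nonconvex problem of a defender who faces several boundedly rational attackers. In a Stackelberg security game the defender commits to a coverage frequency $x_i$ for each target $i$. Each attacker sees these frequencies and picks a target. In the quantal response model [14], he picks it with probability proportional to $e^{\lambda U_i}$, where $U_i$ is his utility and $\lambda$ his degree of rationality.

Yang, Ordóñez and Tambe [20] treated a single attacker. Chicoisne and Ordóñez [7] showed that with $p$ attacker types, both the expected loss and the entropic risk objectives lead to

$$\min_{x:\,Hx\le h}\ F(x):=\sum_{l=1}^p\pi^l\,\frac{\sum_{i=1}^n\beta_i^le^{-\gamma_i^lx_i}(a_i^l-b_i^lx_i)}{\sum_{i=1}^n\beta_i^le^{-\gamma_i^lx_i}}.\tag{1}$$

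Their formulations MINR and CELL have $(n+p)\lceil\log_2K\rceil$ binaries and error $O(1/K)$ [7, Propositions 3 and 6]. The constants in their proofs involve the ratio of the largest to the smallest denominator, which can be exponential in $\max\gamma_i^l$.

Bose, Sinha and Mai [3] and Pham et al. [17] discretize only $x$. They use $nK$ binaries for any $p$ and obtain error $O(1/K)$, again with constants that depend on the data. For a related pricing problem, Pham and Mai [18] give a method that is exponential only in the number of types. Zhang [21] also reports guarantees by Pham et al. (2026) for mixtures of quantal attackers; we have not been able to consult that work.

Two routine arguments set a further benchmark. If all $\gamma_i^l\le\Gamma$ with $\Gamma\ge1$, a Taylor expansion on a uniform grid gives error $O(\Gamma^2/K^2)$ with $n\log_2K$ binaries. Replacing the logit attackers by simulated rational ones, as in [15], and counting the cells of a hyperplane arrangement gives error $\varepsilon$ with $O(n\log(n/\varepsilon))$ binaries.

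We improve both bounds and show that little room is left. Our first formulation replaces $\Gamma^2$ by $\Gamma m/n$. Our second, which has exponential size, removes $\Gamma$ altogether without paying the $n\log n$ term. A worst-case lower bound for (1) matches the better of the two to leading order when $\Gamma m/n\ge1$.

The second formulation rests on a single-exponential bound on the number of vertices of a dual generalized transportation polyhedron. For ordinary dual transportation polyhedra, such a bound holds because a degree sequence identifies the vertex [2]. This fails when attackers respond to coverage at different rates. We overcome the difficulty with ideas from the counting of stable matchings [12, 16].

Section 2 fixes the model and states the main theorem. Section 3 develops the two formulations, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Notation and problem formulation

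### 2.1 The defender's problem

Write $[k]=\{1,\dots,k\}$. Let $n\ge2$ and $0<m\le n$, and put
$$\mathcal X_m=\Big\{x\in[0,1]^n:\sum_ix_i\le m\Big\}.$$
The feasible set $\mathcal X=\{x:Hx\le h\}$ is a nonempty polytope contained in $\mathcal X_m$. An *instance* of (1) has a probability vector $\pi$ and coefficients $\beta_i^l>0$ and $\gamma_i^l,a_i^l,b_i^l\ge0$. In the game, $\gamma_i^l=\lambda^l(R_i^l-P_i^l)$, where $R_i^l$ and $P_i^l$ are the reward and penalty of attacker $l$ at target $i$. For the entropic objective, $F$ is the expectation inside the logarithm, as in [7]. Define
$$\theta_i^l(x)=\ln\beta_i^l-\gamma_i^lx_i,\qquad c_i^l(x)=a_i^l-b_i^lx_i,\qquad y_i^l(x)=\frac{e^{\theta_i^l(x)}}{\sum_je^{\theta_j^l(x)}},$$
so that $F=\sum_l\pi^l\sum_iy_i^lc_i^l$.

We measure errors in units of the loss range $\max_l(\max_ia_i^l-\min_i(a_i^l-b_i^l))$. After subtracting a constant for each type and rescaling, we may therefore assume that $0\le c_i^l\le1$ on $[0,1]^n$. In particular $b_i^l\le1$. We fix $\Gamma\ge1$ with $\gamma_i^l\le\Gamma$ for all $i,l$, and set $g=\Gamma m/n$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line.

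### 2.2 Mixed integer approximations

A *formulation with $q$ binaries* is a convex set $\mathcal C$ of tuples $(x,\rho,u,\zeta)$, where $\rho\in\mathbb R$, $\zeta\in\mathbb R^q$ and $u$ has any dimension. Its value function is
$$\widehat F(x)=\inf\{\rho:(x,\rho,u,\zeta)\in\mathcal C,\ \zeta\in\{0,1\}^q\}.$$
It is an *$\varepsilon$-relaxation* if $F-\varepsilon\le\widehat F\le F$ on $\mathcal X_m$.

Add the constraints $Hx\le h$ to an $\varepsilon$-relaxation, and let $\widehat\kappa$ be the optimal value and $\bar x$ an optimal solution. If $\kappa$ is the value of (1), then
$$\widehat\kappa\le\kappa\le F(\bar x)\le\widehat\kappa+\varepsilon.\tag{2}$$
This is the form of the guarantee in [7, Proposition 3]. Conversely, a formulation built independently of $(H,h)$ that satisfies (2) for every $\mathcal X$ is an $\varepsilon$-relaxation, since $\mathcal X$ may be a single point. MINR and CELL are built independently of $(H,h)$.

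**Theorem 1** *Let $n\ge2$, $0<m\le n$, $\Gamma\ge1$ and $0<\varepsilon\le1/4$. Consider instances of (1) with losses in $[0,1]$, with $\gamma_i^l\le\Gamma$, and with any number $p$ of types.*

*(a) For every power of two $K$, every instance has an explicit $\frac{5g}{8K^2}$-relaxation with $n\log_2K+3n$ binaries. It has a convex objective and $O(np+n^2+n\log K)$ variables and linear constraints.*

*(b) Every instance has a mixed integer linear $\varepsilon$-relaxation, of size exponential in $n$, whose number of binaries is at most*
$$n\log_2\tfrac1\varepsilon+Cn+\min\big\{\log_2\tfrac1\varepsilon,\ n\log_2\log_2\tfrac1\varepsilon\big\}.$$

*(c) If $g\ge1$, there is an instance for which every $\varepsilon$-relaxation has at least $n\log_2K^*-Cn$ binaries, where $K^*=\min\{\sqrt{g/\varepsilon},\,1/\varepsilon\}$.*

Thus the worst-case number of binaries is $n\log_2K^*+O(n)$ when $1\le g\le1/\varepsilon$. For all $g\ge1$ it is $(1+o(1))\,n\log_2K^*$ as $\varepsilon\to0$, uniformly in $n$, $m$ and $\Gamma$. Parts (a), (b) and (c) are proved in Propositions 3, 9 and 11.

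## 3 Solution methods

### 3.1 A separable concave reformulation (SCR)

We move all the nonconvexity of $F$ into $n$ univariate squares. Define the convex function
$$\Phi(x)=\sum_l\pi^l\Big(\ln\sum_ie^{\theta_i^l(x)}+\frac32\ln\sum_ie^{\theta_i^l(x)-c_i^l(x)}\Big).$$

**Proposition 1** *The function $F+\Phi$ is convex on $[0,1]^n$.*

*Proof* It suffices to treat one type. Restrict to a line, along which $\theta_i$ and $c_i$ have constant derivatives $s_i$ and $r_i$. Let $\bar s=\mathbb E_ys$. Then $y_i'=y_i(s_i-\bar s)$ and $y_i''=y_i((s_i-\bar s)^2-\operatorname{Var}_ys)$. Since $c_i-F\ge-1$,
$$F''=\mathbb E_y\big[(s-\bar s)^2(c-F)\big]+2\operatorname{Cov}_y(s,r)\ge-\operatorname{Var}_ys-\tfrac12\operatorname{Var}_y(s-r).$$
Let $\tilde y$ be the probability vector proportional to $(y_ie^{-c_i})_i$. Then $\tilde y_i\ge y_i/e$. A variance is the least mean squared distance to a constant, so $\operatorname{Var}_{\tilde y}\ge e^{-1}\operatorname{Var}_y$. Hence
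$$\Phi''=\operatorname{Var}_ys+\tfrac32\operatorname{Var}_{\tilde y}(s-r)\ge\operatorname{Var}_ys+\tfrac12\operatorname{Var}_y(s-r).\qquad\square$$

To handle $-\Phi$ we use the entropy representation of the logit model, which also underlies the formulations in [1]. For probability vectors $\mu^l,\nu^l\in\mathbb R^n$, $l\in[p]$, put
$$S(\mu,\nu)=\sum_{l,i}\pi^l\Big(\mu_i^l\ln\frac{\mu_i^l}{\beta_i^l}+\frac32\nu_i^l\Big(\ln\frac{\nu_i^l}{\beta_i^l}+a_i^l\Big)\Big),\qquad w_i=\sum_l\pi^l\Big(-\gamma_i^l\mu_i^l+\frac32(b_i^l-\gamma_i^l)\nu_i^l\Big).$$
The function $S$ is convex. The identity $-\ln\sum_ie^{\theta_i}=\min_\mu\sum_i\mu_i(\ln\mu_i-\theta_i)$ gives $-\Phi(x)=\min_{\mu,\nu}\{S-w^\top x\}$.

We always have $\|w\|_1\le L:=5\Gamma/2$. Define
$$z^\pm=\frac n2\Big(\frac xm\pm\frac wL\Big),\qquad\eta=\frac{mL}{n^2}.$$
For $x\in\mathcal X_m$ we have $\|z^+\|_1\le n$ and $w^\top x=\eta(\|z^+\|_2^2-\|z^-\|_2^2)$. Therefore
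$$F(x)=\min_{\mu,\nu}\big\{(F+\Phi)(x)+S(\mu,\nu)+\eta\|z^-\|_2^2-\eta\|z^+\|_2^2\big\}.\tag{3}$$
Only the last term is nonconvex, so we discretize $z^+$ in place of $x$. Discretizing a point plus a gradient goes back to Dudley's approximation of convex bodies [9]. The binary expansion used next is standard [5]; we add a lattice path to exploit the bound $\|z^+\|_1\le n$.

**Proposition 2** *Let $K$ be a power of two. There is a linear system in $(z,s)$ and auxiliary variables, with $n\log_2K+3n$ binaries and $O(n^2+n\log K)$ variables and constraints, with the following property. Whenever $\|z\|_1\le n$, the system is feasible and the largest feasible $s$ lies in $\big[\|z\|_2^2,\ \|z\|_2^2+n/(4K^2)\big]$.*

*Proof* Send a unit of nonnegative flow from $(0,0)$ to $(n,n)$ in the grid $\{0,\dots,n\}^2$, using horizontal arcs $(i-1,k)\to(i,k)$ and vertical arcs $(i,k-1)\to(i,k)$. For $j=0,\dots,2n-1$, require the total horizontal flow leaving the antidiagonal $i+k=j$ to be binary. By induction on $j$, the flow is a single path, and every monotone path is allowed.

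For $i,k\in[n]$, let $f_{ik}$ be the flow on $(i-1,k-1)\to(i-1,k)$. These variables are 0 or 1, and $(\sum_kf_{ik})_{i\in[n]}$ can be any nonnegative integer vector with sum at most $n$.

For each $i$, add binaries $\chi_i$ and $f_{i,n+j}$ for $j\in[\log_2K]$. Set $\omega_k=1$ for $k\le n$ and $\omega_{n+j}=2^{-j}$. Impose
$$t_i=\sum_k\omega_kf_{ik}+\delta_i,\qquad0\le\delta_i\le\frac1K,\qquad t_i\le z_i+2n\chi_i,\qquad t_i\le-z_i+2n(1-\chi_i),$$
$$s_{ik}\le t_i+\delta_i,\qquad s_{ik}\le(n+1)f_{ik},\qquad s=\sum_i\Big(\sum_k\omega_ks_{ik}+\frac{\delta_i}K\Big).$$
Every solution has $0\le t_i\le|z_i|\le n$. The choice $t_i=|z_i|$ for all $i$ is feasible because $\sum_i\lfloor|z_i|\rfloor\le n$. The largest value of $s_{ik}$ is $f_{ik}(t_i+\delta_i)$. With these values, the $i$th summand of $s$ equals
$$(t_i-\delta_i)(t_i+\delta_i)+\delta_i/K=t_i^2+\delta_i(1/K-\delta_i)\in\big[t_i^2,\ t_i^2+1/(4K^2)\big].\qquad\square$$

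The formulation SCR minimizes
$$(F+\Phi)(x)+S(\mu,\nu)+\eta\|z^-\|_2^2-\eta s$$
over $x\in\mathcal X_m$, probability vectors $\mu^l,\nu^l$, and the system of Proposition 2 for $(z^+,s)$.

**Proposition 3** *SCR satisfies Theorem 1(a).*

*Proof* The objective is convex by Proposition 1, and $z^\pm$ are linear in $(x,\mu,\nu)$. By (3) and Proposition 2,
$$0\le F-\widehat F\le\frac{\eta n}{4K^2}=\frac{5g}{8K^2}.$$
The variable and constraint counts follow from Proposition 2. □

The value and gradient of $F+\Phi$ cost $O(np)$ operations, so this term can be handled by gradient cuts as in [7].

### 3.2 Counting best response profiles

Consider $M$ perfectly rational attackers. Attacker $j$ has utility $r_{ji}-\gamma_{ji}x_i$ at target $i$, with $\gamma_{ji}\ge0$. A profile $\tau\in[n]^M$ is *realizable* if, for some $x\in[0,1]^n$, each $\tau_j$ is the unique best response of attacker $j$. Let $\Pi(M)$ be the largest possible number of realizable profiles.

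For $M\ge n$, counting the cells of the arrangement of indifference hyperplanes gives $\Pi(M)\le(CMn)^n$. We will prove $\Pi(M)\le(CM/n)^n$.

Until Proposition 7, assume that all $\gamma_{ji}>0$. Call the targets and the attackers *nodes*, and let $N=n+M$. Define
$$Q=\{v\in\mathbb R^N:\ 0\le v_i\le1,\ \ v_j\le\gamma_{ji}v_i-r_{ji}\ \text{ for all targets }i\text{ and attackers }j\}.$$
For $v\in Q$, let $E(v)$ be the bipartite graph of the pairs $ji$ whose inequality is tight. The first statement is a version of the decomposition lemma of Demange and Gale [8].

**Proposition 4** *Let $v,v'\in Q$, and let $E\subseteq E(v)$ and $E'\subseteq E(v')$ have the same degree at every node. Then $\operatorname{sign}(v_a-v'_a)$ is constant on each connected component of $E\cup E'$.*

*Proof* Write $s_a\in\{-1,0,1\}$ for this sign. If $ji\in E$, then $v_j-v_j'\ge\gamma_{ji}(v_i-v_i')$, so $s_j\ge s_i$. Likewise $s_j\le s_i$ for $ji\in E'$. Equality of degrees gives
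$$\sum_{ji\in E}(s_j-s_i)=\sum_{ji\in E'}(s_j-s_i).$$
The terms on the left are nonnegative and those on the right are nonpositive, so all of them vanish. □

The next proof adapts a halving argument from parametric optimization [10].

**Proposition 5** *Let $v^1,\dots,v^T\in Q$, let $J$ be a set of attackers, and let $E^t$ consist of the edges of $E(v^t)$ incident to $J$. Suppose that all $E^t$ have the same degrees, with $k$ edges each, and that $v_a^1<\dots<v_a^T$ at every node $a$ of positive degree. Then equal sets $E^t$ occur consecutively, and at most $64^k$ distinct sets occur.*

*Proof* Suppose that $s<t<u$ and $E^s=E^u\ne E^t$. Take an edge in the symmetric difference of $E^s$ and $E^t$, and let $a$ be one of its ends. There is a point $w$ strictly between $v^s$ and $v^u$ on their segment with $w_a=v_a^t$. The edges of $E(w)$ incident to $J$ are exactly those of $E^s$. By Proposition 4, $w$ and $v^t$ agree at both ends of the chosen edge. That edge is then tight at both points or at neither, a contradiction.

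For the count, discard attackers of degree zero and use induction on $|J|$. If $|J|\le1$, the degrees determine the edges.

Otherwise, split $J$ into nonempty parts $J_1,J_2$, each of which is a single attacker or has at most $2k/3$ edges. To do so, take as $J_1$ an attacker of degree at least $k/3$ if there is one. If there is none, add attackers to $J_1$ until it first has at least $k/3$ edges.

Group the indices $t$ by the degrees of the part of $E^t$ incident to $J_1$. There are at most $\prod_i(\deg i+1)\le2^k$ groups, the product being over targets. Within a group, both $J_1$ and $J_2$ satisfy the hypotheses. Each of the two edge sets therefore takes at most $64^{2k/3}=16^k$ values, each on consecutive indices of the group. The pair takes at most $2\cdot16^k$ values. The total is at most $2^{k+1}16^k\le64^k$. □

We now use a random-order entropy argument, modeled on the one that Palmer and Pálvölgyi [16] use for stable matchings.

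**Proposition 6** *If the tight constraints at every point of $Q$ are linearly independent, then $Q$ has at most $2^{17N}$ vertices.*

*Proof* Every vertex has exactly $N$ tight constraints. Classify vertices by the degrees of $E(v)$ and by the set of tight bounds $v_i\in\{0,1\}$. There are at most $\binom{3N}N3^n\le2^{5N}$ classes. We fix a class $\mathcal V$ and show that $|\mathcal V|\le2^{12N}$.

*Blocks.* The *block* of node $a$ at $v\in\mathcal V$ is the pair $(A,v|_A)$, where $A$ is the node set of the component of $a$ in $E(v)$. Blocks have two properties.

(i) Within $\mathcal V$, the value $v_a$ determines the block of $a$. Indeed, if $v_a=v_a'$, Proposition 4 gives $v=v'$ on the component of $a$ in $E(v)\cup E(v')$. The two graphs then coincide on that component.

(ii) At most $64^{|A|}$ blocks have node set $A$. By Proposition 4, these blocks are totally ordered, strictly in every coordinate. By independence, each carries exactly $|A|$ tight constraints, and these determine its values. Since the tight bounds are fixed, distinct blocks have distinct edge sets, each with at most $|A|$ edges. Now apply Proposition 5 to the attackers in $A$.

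*Weights.* Fix an order of the nodes. Let $A$ be a component of $E(v)$, with first node $a$. Its *candidates* are the blocks of $a$ at those vertices of $\mathcal V$ that agree with $v$ on all nodes before $a$. Let $U_A$ be the union of their node sets, and put
$$W(v)=\prod_A128^{-|A|}\binom{|U_A|}{|A|}^{-1},$$
where the product is over the components of $E(v)$.

We claim that $\sum_{v\in\mathcal V}W(v)\le1$. Reveal the coordinates in order. On reaching $a$, we know the blocks of all earlier nodes by (i). If $a$ lies in one of them, $v_a$ is already determined. Otherwise $a$ is first in its component, and the possible values of $v_a$ correspond to the candidates. By (ii), their factors in $W$ sum to at most $\sum_{s\ge1}64^s128^{-s}=1$. This proves the claim.

*A random order.* Order the nodes by independent uniform times in $[0,1]$. Fix $v$ and a component $A$ of size $s$. Condition on the first node $a$ of $A$ and on its time $t$.

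Let $B_1,B_2,\dots$ be all blocks of $a$ in the class whose value at $a$ exceeds $v_a$, in increasing order of that value. Let $v^k\in\mathcal V$ have block $B_k$. Suppose that $b$ is a node of $B_k$ and that $v'\in\mathcal V$ has block $B_{k'}$ with $k'\ge k$. Since $a$ and $b$ are connected in $E(v^k)$, two applications of Proposition 4 give
$$v'_b\ge v^k_b>v_b.$$
Thus $B_{k'}$ can be a candidate only if no node of $B_1,\dots,B_{k'}$ precedes $a$.

List the nodes outside $A$ by first appearance in $B_1,B_2,\dots$, breaking ties in a fixed way. The nodes that these blocks contribute to $U_A\setminus A$ lie in an initial segment of this list in which all times exceed $t$. The longest such segment has expected length at most $\sum_{k\ge1}(1-t)^k\le1/t$. The same argument applies to blocks below $v_a$. Hence $\mathbb E[\,|U_A|\mid a,t\,]\le s+2/t$.

Since $t$ is the minimum of $s$ uniform variables, $st$ has density at most 1. By Jensen's inequality and monotonicity,
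$$\mathbb E\ln\frac{|U_A|}s\le\mathbb E\ln\Big(1+\frac2{st}\Big)\le\int_0^1\ln\frac3u\,du=1+\ln3.$$
Using $\binom us\le(eu/s)^s$ and summing over components gives
$$-\mathbb E\ln W(v)\le N\ln(384e^2)\le12N\ln2.$$
So $\mathbb EW(v)\ge2^{-12N}$ for every $v\in\mathcal V$. With the claim, this gives $|\mathcal V|\le2^{12N}$. □

**Proposition 7** *For $M\ge n$, we have $\Pi(M)\le(2^{37}M/n)^n$.*

*Proof* A small perturbation of the data keeps every realizable profile realizable. We may thus assume that all $\gamma_{ji}>0$. A linear dependence among simultaneously tight constraints must involve an edge constraint, and so imposes a nontrivial affine equation on $r$. After perturbing $r$, Proposition 6 applies to $Q$ and to the polyhedron $Q_J$ of every subset $J$ of attackers.

Let $\tau$ be realizable. The face of $Q$ on which all pairs $j\tau_j$ are tight is nonempty. Since $Q$ contains no line, this face contains a vertex $v$. In $E(v)$, every attacker has degree at least 1, and $\sum_j(\deg j-1)\le N-M=n$. So at most $\prod_j\deg j\le2^n$ profiles lead to $v$.

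The set $J$ of attackers of degree at least 2 has size at most $n$. Deleting any other attacker removes one variable and one tight constraint. Hence $v$ restricts to a vertex of $Q_J$, and that vertex determines $v$. There are at most $(eM/n)^n$ choices of $J$, and each $Q_J$ has at most $2^{34n}$ vertices. Multiplying the three bounds gives the result. □

### 3.3 Random cell approximation with $(n+1)\log_2K+O(n)$ binaries (RCELL)

A *random attacker* draws a type $l$ from $\pi$ and independent standard Gumbel variables $\omega_1,\dots,\omega_n$. He then maximizes $\theta_i^l(x)+\omega_i$, so he is a rational attacker in the sense of Section 3.2. At a fixed $x$ his best response is almost surely unique, and given $l$ it has distribution $y^l(x)$.

For $v\in[0,1]^n$, define the affine function
$$F_v(x)=\sum_l\pi^l\sum_iy_i^l(v)\,c_i^l(x).$$
Since losses lie in $[0,1]$,
$$|F(x)-F_v(x)|\le\mathbb P(\text{a random attacker responds differently at }x\text{ and at }v).\tag{4}$$

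Draw independent random attackers. The *cell* of a realizable profile $\tau$ is the polytope of all $x\in[0,1]^n$ at which each $\tau_j$ is a best response. Cells are full-dimensional, and almost surely all ties lie on finitely many hyperplanes. So the cells cover the cube, and further attackers subdivide them.

Let $v(\tau)$ be the point of least Euclidean norm in the cell. Call the cell *bad* if $|F-F_{v(\tau)}|>\varepsilon$ somewhere on it, and *good* otherwise. Let $Y_k$ be the number of bad cells for the first $2nk$ attackers.

The next bound is an exponential decay estimate in the spirit of [6]. Its proof combines Vapnik–Chervonenkis symmetrization with a grouping device from [4].

**Proposition 8** *For $k\ge1$, we have $\mathbb EY_k\le(2^{42}\,k\,2^{-\varepsilon k})^n$.*

*Proof* Split the sample into $2n$ groups of size $k$. By the optimality conditions and Carathéodory's theorem, at most $n$ constraints of a cell suffice to determine $v(\tau)$. Hence $v(\tau)=v(\tau|_I)$ for some union $I$ of $n$ groups.

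Fix such an index set $I$, and let $J$ be its complement. Let $Y_I$ count the bad cells with $v(\tau)=v(\tau|_I)$. Draw a set $J'$ of $nk$ further attackers, and put $d=\lfloor\varepsilon nk\rfloor$. For a realizable profile $\tau'$ on $I\cup J\cup J'$, call $j$ a *violator* if $\tau'_j$ is not a best response of $j$ at $v(\tau'|_I)$. Call $\tau'$ *unbalanced* if it has no violator in $J$ and at least $d$ violators in $J'$.

Condition on $I\cup J$. By continuity, each cell counted by $Y_I$ contains a point $x$ with unique best responses and $|F(x)-F_{v(\tau)}(x)|>\varepsilon$. The responses at $x$ almost surely extend $\tau$ to a realizable profile with no violator in $J$. By (4), its number of violators in $J'$ is binomial with mean above $\varepsilon nk$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [11]. Distinct cells have distinct extensions, so the expected number of unbalanced profiles is at least $\mathbb EY_I/2$.

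Now pair the attackers of $J$ with those of $J'$, and swap each pair independently with probability $1/2$. This preserves the distribution of the sample. It also preserves the realizable profiles, viewed as maps from attackers to targets, and their violators. A given profile is unbalanced after the swaps only if it has at least $d$ violators and all of them land in $J'$. This has probability at most $2^{-d}$. Hence
$$\mathbb EY_I\le2\cdot2^{-d}\,\Pi(3nk)\le4\cdot2^{-\varepsilon nk}(3\cdot2^{37}k)^n.$$
Sum over the at most $4^n$ sets $I$, and use $4\le2^n$. □

**Proposition 9** *The cube can be covered by at most*
$$(C/\varepsilon)^n\min\{1/\varepsilon,\ (\log_2(1/\varepsilon))^n\}$$
*polytopes, on each of which $F$ is within $\varepsilon$ of an affine function. Consequently Theorem 1(b) holds.*

*Proof* Start with the cube and add attackers in batches of $2n$, subdividing only the bad cells. A cell has at most $\Pi(2n)\le2^{38n}$ children. The process therefore produces at most $2^{38n}(1+\sum_{k\ge1}Y_k)$ final cells. Since $k2^{-\varepsilon k/2}\le2/\varepsilon$, Proposition 8 gives
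$$\sum_{k\ge1}\mathbb EY_k\le\Big(\frac{2^{43}}\varepsilon\Big)^n\sum_{k\ge1}2^{-\varepsilon k/2}\le\frac3\varepsilon\Big(\frac{2^{43}}\varepsilon\Big)^n.$$
So the process stops almost surely, and some outcome gives a cover by at most $(C/\varepsilon)^n/\varepsilon$ good cells.

Alternatively, take
$$k_0=\lceil C\varepsilon^{-1}\log_2(1/\varepsilon)\rceil,\tag{5}$$
with $C$ large enough that $\mathbb EY_{k_0}\le2^{-n}$. With probability at least $1-2^{-n}$, all cells of $2nk_0$ attackers are good. By Proposition 7 there are at most $(2^{38}k_0)^n$ of them. This proves the first assertion.

Apply that assertion with $\varepsilon/2$, obtaining polytopes $P_1,\dots,P_R$ and affine functions $d_r^\top x+d_r^0$. We use the standard logarithmic disjunctive formulation [19]. Choose distinct codes $\zeta^r\in\{0,1\}^q$ with $q=\lceil\log_2R\rceil$, and impose
$$x=\sum_rx^r,\qquad x^r\in\mu_rP_r,\qquad\mu\ge0,\qquad\sum_r\mu_r=1,\qquad\sum_r\mu_r\zeta^r=\zeta,$$
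$$\rho=\sum_r(d_r^\top x^r+d_r^0\mu_r)-\varepsilon/2.$$
These constraints are linear. A binary $\zeta$ is an extreme point of $[0,1]^q$, so it forces $\mu_r=1$ for a single $r$. Hence $F-\varepsilon\le\widehat F\le F$. □

**Corollary 1** *Assume exact real arithmetic, including exponentials and Gumbel sampling, and let $0<\varepsilon\le1/4$. With probability at least $1-2^{-n}$, an $\varepsilon$-optimal solution of (1) can be found by solving $(C\varepsilon^{-1}\log_2(1/\varepsilon))^{n+1}$ linear programs. Each has at most $n+1$ variables and $O(n^2\varepsilon^{-1}\log(1/\varepsilon))$ constraints besides $Hx\le h$. These bounds do not depend on $p$ or $\Gamma$.*

*Proof* Use (5) with $\varepsilon/2$ and draw $M=2nk_0$ attackers. List the realizable profiles by adding one attacker at a time. Each of the $n$ extensions of a profile is tested by maximizing the least slack of its best response inequalities. This takes at most $nM\,\Pi(M)$ linear programs. Then minimize $F_{v(\tau)}$ over the intersection of each cell with $\mathcal X$, and return the point of least value. If all cells are good for $\varepsilon/2$, this point is $\varepsilon$-optimal. □

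## 4 A lower bound

As in the midpoint argument of [13], two points cannot share a binary vector if $F$ rises too far above the chord between them. For a function $f$ of one variable, define
$$\Lambda_f(t,t')=\int_0^1f((1-s)t+st')\,ds-\frac{f(t)+f(t')}2.$$
We construct $f$ so that this gap is quadratic at short range and keeps growing at long range. Let $\sigma(t)=1/(1+e^{-t})$.

**Proposition 10** *There is an absolute constant $D\ge6$ with the following property. For every power of two $T\ge1$, there are a set $Z\subseteq[0,8DT+\frac12]$ of measure $T/2$, equal to $[0,\frac12]$ if $T=1$, and a finite sum*
$$f(t)=\text{const}+\sum_rw_r\,\sigma(\pm(t-\alpha_r)),\qquad w_r>0,\qquad\sum_rw_r\le34T,$$
*such that*
$$\int_Ze^{-\vartheta\Lambda_f(t,t')}\,dt'\le C/\sqrt\vartheta\qquad\text{for all }t\in Z\text{ and }\vartheta\ge1.$$

*Proof* For $k\in[T-1]$, put $u_k=(3/2)^j$, where $2^j$ is the largest power of two dividing $k$. Then
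$$\sum_{k=1}^{2^{j+1}-1}u_k=\sum_{i=0}^j2^{j-i}(3/2)^i\le4\cdot2^j-3,\tag{6}$$
and in particular $\sum_{k<T}u_k\le2T$. Define
$$\xi_0=0,\qquad\xi_k=\xi_{k-1}+4Du_k,\qquad Z_k=[\xi_k,\xi_k+\tfrac12],\qquad Z=\bigcup_{k=0}^{T-1}Z_k.$$
With $\psi(t)=\sigma(t+1)-\sigma(t-1)$, set
$$f(t)=\sum_{k=0}^{T-1}\psi(t-\xi_k)+\sum_{k=1}^{T-1}8u_k\big[\sigma(t-\xi_{k-1}-Du_k)-\sigma(t-\xi_{k-1}-3Du_k)\big].$$
Thus $f$ has a small bump at each $\xi_k$ and a plateau in each gap, and all summands are nonnegative. Since $-\sigma(t)=\sigma(-t)-1$, it has the required form, with total weight $2T+16\sum_ku_k\le34T$.

*Points in the same interval.* On $[0,\frac12]$ we have $\psi<0.47$ and $\psi''(t)=\sigma''(1+t)+\sigma''(1-t)<0$. A difference $\sigma(t-\alpha)-\sigma(t-\alpha')$ and its second derivative are $O(e^{-d})$ at distance $d$ from $[\alpha,\alpha']$. Every gap has length at least $4D$, and $ue^{-Du}\le e^{-D}$ for $u\ge1$. Summing geometric series, the terms other than $\psi(t-\xi_k)$ contribute $O(e^{-D})$ to $f$ and $f''$ on $Z_k$, uniformly in $k$ and $T$.

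Fix $D\ge6$ so large that $f\le\frac12$ and $f''\le-12c_0$ on $Z$, for an absolute constant $c_0>0$. Then
$$\Lambda_f(t,t')\ge c_0(t-t')^2\qquad\text{for }t,t'\in Z_k.$$

*Points in different intervals.* Let $t\in Z_k$ and $t'\in Z_{k'}$, and let $j\ge0$ be the most significant bit in which $k$ and $k'$ differ. Both indices lie in one dyadic block of length $2^{j+1}$, so (6) gives $|t-t'|\le16D2^j$.

Between the two points lies a plateau with parameter $u=(3/2)^j$. Over its central interval of length $2Du$, the bracket defining it integrates to at least $2Du-2$. Therefore
$$\Lambda_f(t,t')\ge\frac{8u(2Du-2)}{16D2^j}-\frac12\ge\frac13\Big(\frac98\Big)^j.$$
For given $k$ and $j$ there are at most $2^j$ such indices $k'$. Hence, for $\vartheta\ge1$,
$$\int_Ze^{-\vartheta\Lambda_f(t,t')}dt'\le\int_{\mathbb R}e^{-\vartheta c_0s^2}ds+\sum_{j\ge0}2^je^{-\vartheta(9/8)^j/3}\le\frac C{\sqrt\vartheta}.\qquad\square$$

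**Proposition 11** *Theorem 1(c) holds.*

*Proof* Let $g'=\min\{g,1/\varepsilon\}\ge1$, and let $T$ be the largest power of two not exceeding $\max\{1,g'/(17D)\}$. Then $g'/(34D)\le T\le1/\varepsilon$. Take $f$ and $Z$ from Proposition 10, so that $Z\subseteq[0,g/2]$. Write $W=\sum_rw_r$.

*The instance.* With indices modulo $n$, put $t_i=\Gamma(x_i-x_{i+1}/2)$. This linear map has inverse $x_i=\Gamma^{-1}\sum_{k\ge0}2^{-k}t_{i+k}$. So every $t\in Z^n$ corresponds to a point of $[0,m/n]^n\subseteq\mathcal X_m$.

For each pair $(i,r)$, create a type of probability $w_r/(nW)$ with
$$\beta_i=e^{\alpha_r},\qquad\beta_{i+1}=1,\qquad\gamma_i=\Gamma,\qquad\gamma_{i+1}=\Gamma/2,\qquad b=0.$$
Let $a$ be the indicator of target $i+1$ if the $r$th sign in $f$ is $+$, and of target $i$ otherwise. Give all remaining targets $\gamma=0$ and $\beta=\delta$. As $\delta\to0$, the loss from this type tends to $\sigma(\pm(t_i-\alpha_r))$ uniformly on the cube. For small $\delta>0$, the function $F$ is therefore within $\varepsilon/2$ of
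$$\text{const}+\frac1{nW}\sum_if(t_i).$$

*Counting binary vectors.* Take an $\varepsilon$-relaxation with $q$ binaries. Fixing $\zeta\in\{0,1\}^q$ gives a convex value function $\varphi_\zeta$ with $\varphi_\zeta\ge F-\varepsilon$ on $\mathcal X_m$. Assign to each $t\in Z^n$ a vector $\zeta$ with $\varphi_\zeta\le F$ at the corresponding point.

If $t$ and $t'$ receive the same $\zeta$, then $F$ exceeds its chord between the two points by at most $\varepsilon$. Averaging over the segment gives
$$\sum_i\Lambda_f(t_i,t_i')\le2\varepsilon nW\le68\,\varepsilon Tn.$$
Put $\vartheta=1/(\varepsilon T)\ge1$. For fixed $t$, Markov's inequality and Proposition 10 show that the points $t'\in Z^n$ satisfying this inequality have volume at most
$$e^{68n}\prod_i\int_Ze^{-\vartheta\Lambda_f(t_i,s)}\,ds\le\big(C\sqrt{\varepsilon T}\big)^n.$$
At most $2^q$ such sets cover $Z^n$, which has volume $(T/2)^n$. Thus $2^q\ge(\sqrt{T/\varepsilon}/C)^n$. Since $T\ge g'/(34D)$ and $\sqrt{g'/\varepsilon}=K^*$, we obtain $q\ge n\log_2K^*-Cn$. □

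## 5 Conclusions

For $g=\Gamma m/n\ge1$, the worst-case number of binaries in an $\varepsilon$-relaxation of (1) is $n\log_2\min\{\sqrt{g/\varepsilon},1/\varepsilon\}$ to leading order. No number of attacker types pushes it higher, and rationality stops affecting the leading term once $g$ exceeds $1/\varepsilon$.

The results have three limitations. First, RCELL has exponential size and large constants, and we have not tested either formulation numerically. We do not know whether a formulation of polynomial size can match Theorem 1(b). Second, for $g>1/\varepsilon$ our bounds differ, beyond $O(n)$, by at most $\min\{\log_2\frac1\varepsilon,\ n\log_2\log_2\frac1\varepsilon\}$. Third, the lower bound concerns problem (1) with general nonnegative coefficients, and formulations built independently of the side constraints. It does not exclude smaller formulations for a particular polytope, for few types, or under sign restrictions on rewards and penalties.

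## References

1. Akchen, İ., Mišić, V.V.: Exact logit-based product design. arXiv:2106.15084 (2021)
2. Balinski, M.L., Russakoff, A.: Faces of dual transportation polyhedra. Mathematical Programming Study **22** (1984)
3. Bose, A., Sinha, A., Mai, T.: Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624 (2022)
4. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: Proceedings of COLT (2020)
5. Castro, P.M.: Normalized multiparametric disaggregation: an efficient relaxation for mixed-integer bilinear problems. Journal of Global Optimization **64** (2016)
6. Chazelle, B., Friedman, J.: A deterministic view of random sampling and its use in geometry. Combinatorica **10** (1990)
7. Chicoisne, R., Ordóñez, F.: Algorithms for Stackelberg security games. Manuscript
8. Demange, G., Gale, D.: The strategy structure of two-sided matching markets. Econometrica **53** (1985)
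9. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory **10** (1974)
10. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
11. Kaas, R., Buhrman, J.M.: Mean, median and mode in binomial distributions. Statistica Neerlandica **34** (1980)
12. Karlin, A.R., Oveis Gharan, S., Weber, R.: A simply exponential upper bound on the maximum number of stable matchings. In: Proceedings of STOC (2018)
13. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Mathematics of Operations Research **47** (2022)
14. McKelvey, R., Palfrey, T.: Quantal response equilibria for normal form games. Games and Economic Behavior **10** (1995)
15. Pacheco Paneque, M., Bierlaire, M., Gendron, B., Sharif Azadeh, S.: Integrating advanced discrete choice models in mixed integer linear optimization. Transportation Research Part B **146** (2021)
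16. Palmer, C., Pálvölgyi, D.: At most $3.55^n$ stable matchings. In: Proceedings of FOCS 2021, pp. 217–227
17. Pham, H.G., Duong, N.H., Mai, T., Ta, T.A.: Near-optimal approaches for binary-continuous sum-of-ratios optimization. arXiv:2211.02152
18. Pham, H.G., Mai, T.: Constrained pricing under finite mixtures of logit. arXiv:2602.08119 (2026)
19. Vielma, J.P., Ahmed, S., Nemhauser, G.: Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. Operations Research **58** (2010)
20. Yang, R., Ordóñez, F., Tambe, M.: Computing optimal strategy against quantal response in security games. In: Proceedings of AAMAS, pp. 847–854 (2012)
21. Zhang, W.: Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: minimax regret and adaptation. arXiv:2612.04752 (2026)
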